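# Learning to rank under unknown query-dependent label noise: a characterization and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance labels are more reliable for some queries than for others, and their reliability cannot be identified from the noisy data alone. We ask when a learner can nevertheless match the clean DCG of the best ranker in a given class. We consider binary labels and class-conditional noise that varies with the query but is bounded away from pure noise. We assume nothing about relevance. The learner knows a family containing the noise profile, and may return a randomized ranker outside the class.

We first characterize the pairs of a ranker class and a noise family for which this is possible. We then determine the minimax rate when the noise is $s$-Hölder in $p$ observed features of the query. For classes of $N$ rankers, $n$ training queries and a fixed lower bound on reliability, the rate is $\sqrt{\log N/n}$ if $s\ge p/3$, as it is without noise. If $s<p/3$, it is $\sqrt{\log N/n}+n^{-s/(p-s)}$. The last term is polynomially smaller than any bound that uses only the metric entropy of the noise family.

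## 1 Introduction

Practitioners train rankers on clicks and judgments whose quality changes from query to query. Haddad [10] explains why this is harmless when the noise rate is constant. Losses such as DCG are *order-preserving*, so empirical risk minimization (ERM) on noisy labels is consistent in any learnable class, even a misspecified one. He notes that the guarantee is lost if the noise varies arbitrarily across queries, and leaves the query-dependent case open.

In this work, we determine which query-dependent noise can be tolerated. A better loss function cannot solve the problem. Two candidate noise profiles already suffice to defeat every procedure that selects one of two rankers (Proposition 1). A learner that switches between rankers according to the query can succeed without ever identifying the noise. For lists of a fixed length, this is possible exactly when the class has finite Natarajan dimension and the noise family has bounded fat-shattering dimension on the sets where two rankers disagree (Theorem 1).

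Our main result is the minimax rate for smooth noise and finite classes of rankers, including its dependence on the noise level (Theorem 2). Uniform convergence over a Hölder class has rate $n^{-s/p}$ when $s<p/2$, and one might expect the same rate here. In fact, unknown noise costs only a constant factor down to $s=p/3$, and below that the exponent is $s/(p-s)$.

The reason is that fine-scale variation of the noise misleads the learner only if the relative quality of the rankers also varies at that scale. The learner can then profit from this variation, even with far too few samples to estimate it. The profit pays for its ignorance of the noise.

## 2 Related work

When the noise rates are known, the loss can be corrected, as in Natarajan et al. [17]. For unknown instance-dependent noise, Menon et al. [15] and Cannings et al. [4] give guarantees relative to the Bayes rule. The bounded-noise theory of Massart and Nédélec [14] assumes that the Bayes rule belongs to the class. We keep the benchmark of [10], the best member of a possibly misspecified class. The Bayes ranker need not be learnable.

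Instance-dependent noise acts as a reweighting of the instances, as observed for example by Chen et al. [5]. Competing with a class under many reweightings at once is the subject of multi-group learning [18, 19] and universal adaptability [12]. Our Lemma 2 is a known tool of this area, namely the specialists algorithm [3, 6] with the update of [7], converted to a batch learner as in [19]. The upper bound for finite noise families is a direct application of it. Such methods pay for the number of reweightings, or for their metric entropy. Proposition 3 shows that no bound of that form can give Theorem 2.

Hu and Peale [11] characterize a different problem with two function classes by a joint dimension. Theorem 1 is similar in spirit. The idea that memorizing a small sample gives a small predictive advantage appears in Goldman et al. [8], and Kong and Valiant [13] estimate predictability from too few samples to learn. We use such an advantage to cancel a bias that cannot be estimated. At high noise our rate has a second transition, at $s=p/4$, which recalls the one for quadratic functionals [2]. To our knowledge, Theorems 1 and 2 are new.

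## 3 Background and Notation

A query $q\in\mathcal Q$ consists of everything the ranker observes, including the features of $m$ candidate documents. The issued query $Q$ has law $\nu$. The clean labels $Y\in\{0,1\}^m$ have an arbitrary law given $Q$. Labels are then flipped independently, from 0 to 1 with probability $\alpha(Q)$ and from 1 to 0 with probability $\beta(Q)$. The learner sees $n$ iid copies of $(Q,\tilde Y)$, where $\tilde Y$ is the corrupted vector. We assume the usual measurability conditions throughout.

The *noise profile* is $\rho=1-\alpha-\beta$. In [10] it is the constant $2\gamma-1$. A *noise family* $\mathcal W$ is a nonempty set of functions $\mathcal Q\to[\rho_0,1]$, where $\rho_0>0$. We assume $\rho\in\mathcal W$ and place no other restriction on $\alpha$ and $\beta$. Write $\mathcal U=\{1/\rho:\rho\in\mathcal W\}$.

Fix discounts $d_1\ge\dots\ge d_m\ge0$ that sum to one and are not all equal. This covers DCG@k and precision@k up to scaling. Let $\Delta$ be the smallest positive difference between two discounts. We identify a ranking with its *exposure vector*, which lists the discount given to each document. A ranker maps queries to exposure vectors. A randomized ranker maps them to convex combinations of exposure vectors. The clean risk is
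$$L(h)=-\mathbb E\langle h(Q),Y\rangle .$$

Define the noisy advantage of $f$ over $h$ by
$$A_{f,h}(q)=\mathbb E[\langle f(Q)-h(Q),\tilde Y\rangle\mid Q=q].$$
We have $\mathbb E[\tilde Y_i\mid Q,Y]=\alpha(Q)+\rho(Q)Y_i$, and the coordinates of $f-h$ sum to zero. So order preservation holds query by query. With $u=1/\rho$,
$$L(h)-L(f)=\mathbb E[u\,A_{f,h}],\qquad |A_{f,h}|\le\rho. \tag{1}$$
Expectations of functions of the query, as in (1), are over a fresh $Q\sim\nu$.

**Definition (tolerable noise).** For a class $\mathcal F$ of rankers, let
$$R_n(\mathcal F,\mathcal W)=\inf_{\hat h}\ \sup\ \mathbb E\Big(L(\hat h)-\inf_{f\in\mathcal F}L(f)\Big)_+ .$$
The infimum is over learners that return randomized rankers. The supremum is over all laws of $(Q,Y)$ and all noise with profile in $\mathcal W$. The family $\mathcal W$ is *tolerable for* $\mathcal F$ if $R_n(\mathcal F,\mathcal W)\to0$.

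*Remark.* Our upper bounds for finite classes use only (1) and boundedness of the loss. They therefore also hold for the 0-1 loss, and for other pointwise label-symmetric losses with values in $[0,1]$, under symmetric instance-dependent noise.

We recall two dimensions. The class $\mathcal F$ *Natarajan-shatters* a finite set $S\subset\mathcal Q$ if there are exposure vectors $e^+(q)\ne e^-(q)$, $q\in S$, such that members of $\mathcal F$ realize all $2^{|S|}$ choices between them. The class $\mathcal U$ *$\delta$-shatters* $S$ if there is $t:S\to\mathbb R$ such that, for each $\tau\in\{\pm1\}^S$, some $u\in\mathcal U$ satisfies $\tau\,(u-t)\ge\delta$ on $S$. The largest sizes of such sets are the Natarajan dimension and the fat-shattering dimension at scale $\delta$.

Let $\|W\|_{\rm sg}=\inf\{t>0:\mathbb E e^{W^2/t^2}\le2\}$ be the sub-Gaussian norm. We use three standard facts [20, Chapter 2].

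- Centering increases this norm by at most a constant factor.
- Independent centered variables satisfy $\|\sum_i W_i\|_{\rm sg}^2\le C\sum_i\|W_i\|_{\rm sg}^2$.
- Any $N\ge2$ variables satisfy $\mathbb E\max_i|W_i|\le C\sqrt{\log N}\max_i\|W_i\|_{\rm sg}$.

## 4 Tolerable noise

In this section, we construct instances whose noisy data carry no information about the noise profile. We use them to rule out ERM and to prove lower bounds. We then treat finite noise families and deduce the characterization.

### 4.1 Selecting from the class fails

Fix a finite set $S\subset\mathcal Q$, a law $\nu$ on $S$, and exposure vectors $e^+(q)\ne e^-(q)$ for $q\in S$. The two vectors have the same sum. So for each $q$ we can mark a document whose exposure under $e^+(q)$ exceeds its exposure under $e^-(q)$ by at least $\Delta$. Let $h^\circ(q)$ be the exposure that a ranker $h$ gives to the marked document.

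Take signs $\sigma\in\{\pm1\}^S$, an amplitude $0<a\le\rho_0$ and $u\in\mathcal U$. Let the clean labels be independent fair bits, except that the marked label has mean $(1+a\sigma(q)u(q))/2$. Apply symmetric noise with profile $1/u$. The noisy labels are independent fair bits, except that the marked one has mean $(1+a\sigma(q))/2$. Hence **the law of the data does not depend on $u$**, whereas
$$L(h)=-\frac12-\frac a2\,\mathbb E[\sigma u\,h^\circ]. \tag{2}$$

**Proposition 1.** *Let $\mathcal F=\{f,f'\}$. Suppose that $f$ and $f'$ differ at each of two queries on which two profiles in $\mathcal W$ are not proportional. Then there is $c>0$ such that, for every $n$, every learner that returns a member of $\mathcal F$ has expected excess risk at least $c$ on some instance.*

*Proof.* Let $S$ consist of the two queries, and take $e^+=f$, $e^-=f'$ and $\sigma=(+1,-1)$. By (2),
$$L(f')-L(f)=c_1\nu(q_1)u(q_1)-c_2\nu(q_2)u(q_2)$$
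with $c_1,c_2>0$. The ratio $u(q_1)/u(q_2)$ differs between the two profiles, so we can choose $\nu$ to give this quantity opposite signs under them. The data have the same law in both cases. In one of them the learner returns the worse ranker with probability at least $1/2$. ∎

To handle arbitrary learners we make $\sigma$ random. Its *predictability* $\pi$ is the supremum of $\mathbb E[\sigma(Q)\hat\phi(Q)]$ over functions $\hat\phi:S\to[0,1]$ computed from the $n$ noisy samples. This expectation includes $\sigma$ and the samples.

**Lemma 1.** *Suppose that $\mathbb E\sigma(q)=0$ for all $q\in S$.*

*(a) Suppose that $\mathcal F$ contains rankers equal to $e^+$ and to $e^-$ on $S$. Suppose also that, for a fixed function $t$ and $\delta>0$, both $t+\delta\sigma$ and $t-\delta\sigma$ always lie in the convex hull of $\mathcal U|_S$. Then*
$$R_n\ge\frac a2\Big(\frac{\Delta\delta}2-\frac{\pi}{\rho_0}\Big).$$

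*(b) If $\mathcal F$ realizes all choices between $e^+$ and $e^-$ on $S$, then for every $u\in\mathcal U$,*
$$R_n\ge\frac a2\Big(\frac{\Delta\min_S u}2-\frac\pi{\rho_0}\Big).$$

*(c) If $\nu$ is uniform on $M$ queries and the signs are independent, then $\pi\le a\min\{n/M,\sqrt{n/M}\}$.*

*Proof.* (a) Draw an independent fair sign $\zeta$. Then draw $u\in\mathcal U$ with conditional mean $t+\zeta\delta\sigma$ on $S$. Let $f_\zeta\in\mathcal F$ equal $e^\zeta$ on $S$. Given $\sigma$, the learner's output is independent of $(\zeta,u)$. Averaging (2) over all the randomness gives
$$\mathbb E[L(\hat h)-L(f_\zeta)]=\frac a2\,\mathbb E\big[(t\sigma+\zeta\delta)(f_\zeta^\circ-\hat h^\circ)\big].$$
Here $\mathbb E[t\sigma f_\zeta^\circ]=\mathbb E[\zeta\hat h^\circ]=0$ and $\mathbb E[\zeta f_\zeta^\circ]\ge\Delta/2$. Since $1\le t\le1/\rho_0$, we also have $\mathbb E[t\sigma\hat h^\circ]\le\pi/\rho_0$.

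(b) Fix $u$, and compare with the ranker $f_\sigma$ that uses $e^{\sigma(q)}(q)$ at $q$. Then $\mathbb E[\sigma(q)f_\sigma^\circ(q)]\ge\Delta/2$ for each $q$. The learner's term is bounded as in (a).

(c) Suppose that $q$ occurs $k$ times in the sample. Only these occurrences are informative about $\sigma(q)$. The two possible laws of one occurrence have Hellinger affinity $\sqrt{1-a^2}$. So the two laws of all $k$ have total variation distance at most $\sqrt{1-(1-a^2)^k}\le a\sqrt k$. Finally, $\mathbb E\sqrt k\le\min\{\mathbb Ek,\sqrt{\mathbb Ek}\}$ and $\mathbb Ek=n/M$. ∎

### 4.2 Finite noise families

We include the short proof of the following known lemma.

**Lemma 2** (see [3, 7, 19]). *Let $\mathcal F$ be finite, and let $\mathcal G$ be a finite set of functions $\mathcal Q\to[0,1]$. From $n$ samples one can compute $h_0$, with $h_0(q)\in\operatorname{conv}\{f(q):f\in\mathcal F\}$ for all $q$, such that*
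$$\epsilon_0=\max_{f\in\mathcal F,\ \chi\in\mathcal G}\big(\mathbb E[\chi A_{f,h_0}]\big)_+$$
*has expectation at most $C\sqrt{\log(2|\mathcal F||\mathcal G|)/n}$.*

*Proof.* Let $\theta=\sqrt{\log(2|\mathcal F||\mathcal G|)/n}$. We may assume $\theta\le1/2$. Start with weights $P_1(f,\chi)=1$. Let $h_i(q)$ be the average of the vectors $f(q)$ with weights $P_i(f,\chi)\chi(q)$, or any $f(q)$ if these weights all vanish. Set
$$r_i(f,\chi)=\chi(Q_i)\langle f(Q_i)-h_i(Q_i),\tilde Y_i\rangle,\qquad P_{i+1}=P_i\,(1+\theta r_i),$$
where $(Q_i,\tilde Y_i)$ is the $i$th sample.

By the choice of $h_i$, the total weight never changes. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every pair satisfies $\sum_i r_i(f,\chi)\le2\theta n$. Let $h_0$ be the average of $h_1,\dots,h_n$. Then $n\,\mathbb E[\chi A_{f,h_0}]$ is the sum of the conditional means of the $r_i(f,\chi)$ given the past. Azuma's inequality and a union bound complete the proof. ∎

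**Proposition 2.** *For finite $\mathcal F$ and $\mathcal W$,*
$$R_n(\mathcal F,\mathcal W)\le\frac C{\rho_0}\sqrt{\frac{\log(2|\mathcal F||\mathcal W|)}n}.$$
*If $\rho_0\le1/2$ and $M\le\min\{|\mathcal Q|,n\rho_0^2\}$, there are two rankers and $2^M$ profiles for which $R_n\ge c\Delta^2\rho_0^{-1}\sqrt{M/n}$.*

*Proof.* For the upper bound, use (1) and Lemma 2 with $\mathcal G=\rho_0\,\mathcal U$. For the lower bound, take $M$ queries on which the two rankers differ, and let the profiles take all patterns of the values $\rho_0$ and $2\rho_0$ on them. Apply Lemma 1(a,c) with $\delta=1/(4\rho_0)$ and $a=(\Delta/16)\sqrt{M/n}$. ∎

### 4.3 A characterization

**Theorem 1.** *Fix the list length and the discounts. The family $\mathcal W$ is tolerable for $\mathcal F$ if and only if both of the following hold.*

1. *$\mathcal F$ has finite Natarajan dimension.*
2. *For every $\delta>0$ there is $k(\delta)<\infty$ such that, for all $f,f'\in\mathcal F$, no subset of $\{q:f(q)\ne f'(q)\}$ with more than $k(\delta)$ elements is $\delta$-shattered by $\mathcal U$.*

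*If either condition fails, then $\inf_nR_n(\mathcal F,\mathcal W)>0$.*

*Proof.* Suppose that the first condition fails. Apply Lemma 1(b,c) with $a=\rho_0$ and let $M\to\infty$. This gives $R_n\ge\rho_0\Delta/4$.

Suppose that the second fails at scale $\delta$. Let $S$ be a $\delta$-shattered set, with witness $t$, on which two rankers differ. For each $z\in\mathbb R^S$, one of the $2^{|S|}$ shattering functions satisfies $\langle z,u-t\rangle\ge\delta\|z\|_1$. By the separation theorem, their convex hull contains $t+[-\delta,\delta]^S$. Lemma 1(a,c) with $a=\rho_0$ and $|S|\to\infty$ gives $R_n\ge\rho_0\Delta\delta/4$.

For sufficiency we use a consequence of the uniform law of large numbers. Suppose that a uniformly bounded class has finite fat-shattering dimension at every scale. From unlabeled draws, one can select finitely many members that form an $\epsilon$-net in $L_1(\nu)$ with probability at least $1-\epsilon$. The numbers of draws and of members depend only on $\epsilon$, the range and the dimensions. Indeed, the covering bounds of [1] make empirical $L_1$ distances converge uniformly, so an empirical net suffices. By Natarajan's growth bound [16], the same holds for $\mathcal F$ with the distance $\nu(f\ne f')$.

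Use a first sample to select such a net $\mathcal F'\subset\mathcal F$, of size at most $N$. Let $S$ be the set of queries on which $\mathcal F'$ is not unanimous. It is a union of at most $N$ pairwise disagreement sets. So $\{u1_S:u\in\mathcal U\}$ has fat-shattering dimension at most $Nk(\delta)$ at every scale $\delta$. Use a second sample to select a finite $\mathcal U'\subset\mathcal U$ whose restrictions form a net of this class. Apply Lemma 2 to $\mathcal F'$ and $\rho_0\,\mathcal U'$ on a third sample.

For $f\in\mathcal F'$, the function $A_{f,h_0}$ vanishes outside $S$. When both nets are valid, (1) therefore gives
$$L(h_0)-\inf_{\mathcal F}L\le2\epsilon+\epsilon_0/\rho_0 .$$
The excess risk never exceeds 1, so $\limsup_nR_n\le4\epsilon$. Since $\epsilon$ is arbitrary, $R_n\to0$. ∎

For example, let the noise be an unknown linear function of finitely many query features, with values in $[\rho_0,1]$. This family is tolerable for every class of finite Natarajan dimension. Arbitrary noise is tolerable only if the number of queries on which two rankers can differ is bounded (for $\rho_0<1$).

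## 5 Finite sample results for smooth noise

Let $x:\mathcal Q\to[0,1]^p$ be an observed feature map. Fix $s>0$ and put $r=\lceil s\rceil-1$. For a function $w$ on the cube, let $\|w\|_s$ be the largest of the sup norms of its derivatives of order at most $r$ and the $(s-r)$-Hölder constants of its derivatives of order $r$. For $\Lambda\ge2$ and $\rho_0\le1/2$, define
$$\mathcal W_s=\{\rho_0\,w\circ x:\ 1\le w\le1/\rho_0,\ \|w\|_s\le\Lambda\}.$$
Only the noise profile is assumed to be smooth. The query distribution, the relevance probabilities and the rankers are arbitrary.

**Theorem 2.** *Let $N\ge2$ and $n\rho_0^2\ge2\log N$. Put*
$$\varepsilon_n=\sqrt{\frac{\log N}{n\rho_0^2}}\;+\;1_{\{p>3s\}}\,(n\rho_0)^{-\frac s{p-s}}\;+\;1_{\{p>4s\}}\,(n\rho_0^2)^{-\frac s{p-2s}} .$$

*(i) If $p\ne4s$, every class of at most $N$ rankers satisfies $R_n(\mathcal F,\mathcal W_s)\le C\varepsilon_n$. If $p=4s$, this holds with the additional term $C(\log n)^2/(\rho_0\sqrt n)$.*

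*(ii) If $x$ is onto, some class of at most $N$ rankers satisfies $R_n(\mathcal F,\mathcal W_s)\ge c\varepsilon_n$.*

*The constant $C$ depends only on $s,p,\Lambda$. The constant $c$ depends only on these and $\Delta$.*

For fixed $\rho_0$, the second term dominates both the third term and the additional term at $p=4s$. So the rate stated in the abstract holds for all $s$ and $p$, with no further logarithmic factors. Theorem 2 also shows that noise does not simply replace $n$ by $n\rho_0^2$, as it does in the bounds of [10].

### 5.1 The lower bound

*Proof of Theorem 2(ii).* Split $\mathcal Q$ into $k=\lfloor\log_2N\rfloor$ nonempty parts and fix two exposure vectors $e^+\ne e^-$. Let $\mathcal F$ consist of the $2^k$ rankers that use one of these vectors on each part.

Apply Lemma 1(b,c) to one query from each part, with $u=1/\rho_0$ and $a=(\Delta/4)\sqrt{k/n}\le\rho_0$. This gives the first term of $\varepsilon_n$.

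For the other terms, divide $[0,1]^p$ into $M=2^{jp}$ equal cubes, and let $S$ contain one query mapped to each center. In each cube place a rescaled copy of a smooth bump that is supported in the interior and equals 1 at the center. For signs $\tau$, let $y_\tau$ be $2/3$ plus $c_1M^{-s/p}$ times the signed sum of the bumps. If $c_1$ is a small constant, then $w=1/y_\tau$ satisfies $1\le w\le2$ and $\|w\|_s\le2$. Hence $y_\tau\circ x/\rho_0\in\mathcal U$.

Lemma 1(a,c), with $a=\rho_0$ and $\delta=c_1M^{-s/p}/\rho_0$, gives
$$R_n\ge\frac12\Big(\frac{c_1\Delta}2M^{-s/p}-\rho_0\min\Big\{\frac nM,\sqrt{\frac nM}\Big\}\Big).$$
This is at least $c_1\Delta M^{-s/p}/8$ if either $M^{1-s/p}\ge Kn\rho_0$ or $M^{1-2s/p}\ge Kn\rho_0^2$, for a large constant $K$. The smallest admissible $M$ in the two cases gives the second and third terms. ∎

### 5.2 Local votes

The learner will take majority votes in small cubes, most of which may contain no sample at all. The next lemma measures what one vote earns.

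**Lemma 3.** *Let $\nu_I>0$ and $|b|\le\nu_I$. Let $Z_+$ and $Z_-$ be independent Poisson variables with means $n(\nu_I\pm b)/2$. Put $V=\operatorname{sign}(Z_+-Z_-)$, with $\operatorname{sign}0=0$, and $g_I(b)=b\,\mathbb EV$. Then, with absolute constants:*

*(a) $\displaystyle g_I(b)\ge\frac{c\,b^2}{|b|+\sqrt{\nu_I/n}+1/n}$.*

*(b) $\|Vb-g_I(b)\|_{\rm sg}\le C\sqrt{\nu_I/n}$.*

*(c) For every $|b'|\le\nu_I$ we can write $Vb'=U+W$. Here $|U|\le C(g_I(b)+g_I(b'))$, and $W$ is a centered function of $V$ with $|W|\le2\sqrt{\nu_I/n}$.*

*Proof.* The mean $\mathbb EV$ is an odd function of $b$, and it is nondecreasing by coupling. So we may assume $b\ge0$. Let $Z=Z_+-Z_-$.

(a) For $k\ge1$ we have $\mathbb P(Z=-k)=\big(\frac{\nu_I-b}{\nu_I+b}\big)^k\,\mathbb P(Z=k)$. Conditioning on $|Z|$ and using $\operatorname{artanh}y\ge y$ gives
$$\mathbb EV\ge\mathbb E\tanh(|Z|\,b/\nu_I).$$
If $n\nu_I<1$, then $\mathbb P(|Z|\ge1)\ge n\nu_I/e$, so $\mathbb EV\ge cnb$.

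If $n\nu_I\ge1$, then $\mathbb EZ^2=n\nu_I+n^2b^2$ and
$$\mathbb EZ^4\le8\big(n^4b^4+n\nu_I+3n^2\nu_I^2\big)\le32(\mathbb EZ^2)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge n\nu_I/2)\ge1/128$. Hence $\mathbb EV\ge c\min\{1,b\sqrt{n/\nu_I}\}$. Both cases imply (a).

(b) The Chernoff bound gives
$$\mathbb P(Z\le0)\le\exp\Big(-\big(\sqrt{\mathbb EZ_+}-\sqrt{\mathbb EZ_-}\big)^2\Big)\le\exp\Big(-\frac{nb^2}{2\nu_I}\Big).$$
The variable $b-Vb$ lies in $[0,2b]$ and vanishes when $Z>0$. So $\mathbb E\exp\big(n(b-Vb)^2/(8\nu_I)\big)\le2$. Centering proves (b).

(c) Suppose that $|b'|\le\sqrt{\nu_I/n}$. Take $U=b'\,\mathbb EV$. By monotonicity, $|U|\le\max\{g_I(b),g_I(b')\}$.

Otherwise $\nu_I\ge|b'|>\sqrt{\nu_I/n}$, which implies $|b'|>1/n$. Then (a) gives $|b'|\le Cg_I(b')$, and we take $W=0$. ∎

### 5.3 The learner

Let $\mathcal D_j$ be the partition of $[0,1]^p$ into $M_j=2^{jp}$ dyadic cubes. For $I\in\mathcal D_j$ with center $x_I$, and for every multi-index $\kappa\in\{0,1,2,\dots\}^p$, put
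$$\phi_{I,\kappa}(x)=\big(2^j(x-x_I)\big)^\kappa\,1_I(x),\qquad\omega_\kappa=2^{-p-|\kappa|}.$$
Thus $|\phi_{I,\kappa}|\le1$ and $\sum_\kappa\omega_\kappa=1$. We view these as functions of the query. We use monomials of all degrees so that, on each cube, they are closed under multiplication.

The learner uses the levels $j_0\le j\le J$, where $j_0$ and $J$ are fixed below. Sums over $j$ run over this range. Define
$$\delta_j=2^{-js},\qquad\eta_j=\sqrt{\frac{M_j}n}+\frac{M_j}n,\qquad\Sigma=\sum_j\delta_j\sqrt{\eta_j},\qquad\lambda_j=\frac{\delta_j}{2\sum_i\delta_i}+\frac{\delta_j\sqrt{\eta_j}}{2\Sigma}.$$
The $\lambda_j$ sum to one.

We describe the learner with three independent samples, of sizes $n$, $\mathrm{Poisson}(n)$ and $n$. Replacing $n$ by $\lfloor n/4\rfloor$ fits them into $n$ observations, except with probability $e^{-cn}$. This affects only the constants.

1. **Coarse ranker.** On the first sample, apply Lemma 2 with the functions $(1_I\pm\phi_{I,\kappa})/2$, for $I\in\mathcal D_{j_0}$ and $|\kappa|\le r$. Call the result $h_0$. Write $A_f=A_{f,h_0}$ and $a_f=\langle f(Q)-h_0(Q),\tilde Y\rangle$.

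2. **Votes.** Fix $f$, $I$ and $\kappa$. Each point of the second sample that lies in $I$ casts a random vote in $\{\pm1\}$ with mean $\phi_{I,\kappa}a_f$. Let $V_{f,I,\kappa}$ be the sign of the total. Set
$$\psi_{f,j}=\sum_{I\in\mathcal D_j}\sum_\kappa\omega_\kappa V_{f,I,\kappa}\,\phi_{I,\kappa},\qquad\psi_f=\sum_j\lambda_j\psi_{f,j}.$$

3. **Switching.** Let $\hat f$ maximize the mean of $(\psi_f+8\Lambda)\,a_f$ over the third sample. Return
$$\hat h=h_0+\frac{1+\psi_{\hat f}}{4\Lambda}\,(\hat f-h_0).$$

Since $|\psi_f|\le1$, the output is a randomized ranker. The chosen $\hat f$ need not be the best member of $\mathcal F$. It only has to earn at least as much as the best member gains over $h_0$.

### 5.4 The upper bound

*Proof of Theorem 2(i).* Constants $C$ depend only on $s,p,\Lambda$. Constants $C_0$ may also depend on $j_0$, which will be chosen as a function of $s,p,\Lambda$.

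Let the true profile be $\rho_0\,w\circ x$, and put $v=\Lambda/w$. Then $1\le v\le\Lambda$ and $\|v\|_s\le C$. By (1), $|A_f|\le\Lambda\rho_0$ and
$$\Lambda\rho_0\big(L(\hat h)-L(f)\big)=\mathbb E[vA_f]-\frac1{4\Lambda}\,\mathbb E\big[v(1+\psi_{\hat f})A_{\hat f}\big]. \tag{3}$$

Condition on the first sample. Let $\nu_I=\mathbb P(x(Q)\in I)$, and ignore cubes of mass zero. For a fixed $f$, write $b_{I,\kappa}=\mathbb E[\phi_{I,\kappa}A_f]$. The vote $V_{f,I,\kappa}$ has the law in Lemma 3 with $b=b_{I,\kappa}$. Votes in different cubes of the same level are independent. Define
$$\mu_j=\sum_{I\in\mathcal D_j}\sum_\kappa\omega_\kappa|b_{I,\kappa}|,\qquad\Gamma_{f,j}=\sum_{I\in\mathcal D_j}\sum_\kappa\omega_\kappa\,g_I(b_{I,\kappa}),$$
$$B_f=\sum_j\delta_j\mu_j+\rho_0\delta_J,\qquad\Gamma_f=\sum_j\lambda_j\Gamma_{f,j}.$$
We will see that $B_f$ bounds the bias from fine-scale noise, and that $\Gamma_f$ is the profit from voting.

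**Step 1: the profit dominates the bias.** Lemma 3(a) and Cauchy–Schwarz give $\mu_j^2\le C\Gamma_{f,j}(\mu_j+\eta_j)$. Hence
$$\mu_j\le C\big(\Gamma_{f,j}+\sqrt{\Gamma_{f,j}\,\eta_j}\big).$$
By the definition of $\lambda_j$, we have $\sum_j\delta_j\Gamma_{f,j}\le C\delta_{j_0}\Gamma_f$ and
$$\sum_j\delta_j\sqrt{\eta_j\Gamma_{f,j}}\le2\Sigma\sum_j\lambda_j\sqrt{\Gamma_{f,j}}\le2\Sigma\sqrt{\Gamma_f}\le\delta_{j_0}\Gamma_f+\frac{\Sigma^2}{\delta_{j_0}}.$$
Therefore
$$B_f\le C\delta_{j_0}\Gamma_f+C_0\,\xi,\qquad\text{where }\ \xi=\Sigma^2+\rho_0\delta_J. \tag{4}$$

**Step 2: the bias.** Let $T_jG$ denote the function that equals, on each cube of $\mathcal D_j$, the degree $r$ Taylor polynomial of $G$ at the center. We claim that, for $j_0\le j\le J$ and for all values of the votes,
$$\big|\mathbb E[(v-T_jv)A_f]\big|\le CB_f,\qquad\big|\mathbb E[(v-T_jv)\,\psi_{f,j}A_f]\big|\le CB_f. \tag{5}$$

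Let $G$ be either $v-T_jv$ or $(v-T_jv)\psi_{f,j}$. On $I\in\mathcal D_j$, use the variable $y=2^j(x-x_I)\in[-\frac12,\frac12]^p$. In this variable, $v-T_jv$ has Hölder norm at most $C\delta_j$. The derivatives of $y^\kappa$ of order at most $r+1$ are bounded uniformly in $\kappa$, so those of $\psi_{f,j}$ are bounded by $C$. In the original variable, the order $r$ derivatives of $G$ thus have Hölder constant at most $C$ on $I$. Also $T_jG=0$.

Taylor's theorem gives $\|G-T_iG\|_\infty\le C\delta_i$ for $i\ge j$. Write
$$G=\sum_{i=j+1}^J(T_iG-T_{i-1}G)+(G-T_JG).$$
On each $I\in\mathcal D_i$, the $i$th summand is a polynomial of degree at most $r$ that is bounded by $C\delta_i$. By equivalence of norms in finite dimension, its coefficients in the basis $\phi_{I,\kappa}$ are at most $C\delta_i$. It therefore contributes at most $C\delta_i\mu_i$ to $|\mathbb E[GA_f]|$. The remainder contributes at most $C\rho_0\delta_J$. This proves (5).

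For later use, write $T_jv=\sum_{|\iota|\le r}z_{I,\iota}\phi_{I,\iota}$ on $I\in\mathcal D_j$. The coefficients satisfy
$$1\le z_{I,0}\le\Lambda,\qquad\sum_{\iota\ne0}|z_{I,\iota}|\le C2^{-j}. \tag{6}$$

**Step 3: the coarse ranker.** Let $\epsilon_0$ be the quantity in Lemma 2. For $I\in\mathcal D_{j_0}$, put $D_I=2\epsilon_0-b_{I,0}$. By the choice of $\mathcal G$, we have $|b_{I,\kappa}|\le D_I$ for all $|\kappa|\le r$. If $j_0$ is large enough that the sum in (6) is at most $1/2$, then
$$-2\Lambda D_I\le\mathbb E[1_I\,(T_{j_0}v)\,A_f]\le2\Lambda\epsilon_0-D_I/2 .$$
Let $D_f=\sum_ID_I=2M_{j_0}\epsilon_0-\mathbb EA_f$. Summing over $I$ and using (5),
$$-2\Lambda D_f-CB_f\le\mathbb E[vA_f]\le-D_f/2+CB_f+C_0\epsilon_0. \tag{7}$$

**Step 4: the profit survives the unknown weight.** We show that, for large $j_0$,
$$\mathbb E[\psi_fA_f]=\Gamma_f+W_f,\qquad\mathbb E[v\psi_fA_f]\ge\Gamma_f/2-CB_f+W_f', \tag{8}$$
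where $W_f$ and $W_f'$ are functions of the votes with sub-Gaussian norm at most $C/\sqrt n$.

For fixed $j$ and $\kappa$, Lemma 3(b), independence and $\sum_I\nu_I=1$ give
$$\Big\|\sum_{I\in\mathcal D_j}\big(V_{f,I,\kappa}\,b_{I,\kappa}-g_I(b_{I,\kappa})\big)\Big\|_{\rm sg}\le\frac C{\sqrt n}.$$
Averaging with the weights $\lambda_j\omega_\kappa$ and using the triangle inequality proves the first claim.

For the second, $\phi_{I,\iota}\phi_{I,\kappa}=\phi_{I,\kappa+\iota}$ gives
$$\mathbb E[(T_jv)\,\psi_{f,j}A_f]=\sum_{|\iota|\le r}\sum_\kappa\omega_\kappa\sum_{I\in\mathcal D_j}z_{I,\iota}\,V_{f,I,\kappa}\,b_{I,\kappa+\iota}.$$
Split each term by Lemma 3(b) if $\iota=0$, and by Lemma 3(c) otherwise. As above, the centered parts add up to a variable of sub-Gaussian norm at most $C/\sqrt n$.

By (6), the remaining parts with $\iota=0$ total at least $\Gamma_{f,j}$. Those with $\iota\ne0$ total at most
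$$C2^{-j}\sum_{0<|\iota|\le r}\sum_\kappa\sum_{I\in\mathcal D_j}\omega_\kappa\big(g_I(b_{I,\kappa})+g_I(b_{I,\kappa+\iota})\big)\le C2^{-j}\,\Gamma_{f,j}$$
in absolute value, because $\omega_\kappa\le2^r\omega_{\kappa+\iota}$. This is at most $\Gamma_{f,j}/2$ for large $j_0$. Now replace $T_jv$ by $v$ using (5), and average over $j$. This proves (8).

**Step 5: cancellation.** Let $\epsilon_1$ be the largest deviation of the empirical means in the switching stage from their expectations. Put
$$\epsilon=\epsilon_0+\epsilon_1+\max_f\big(|W_f|+|W_f'|\big)+\xi .$$
Its expectation over all three samples is at most $C_0\sqrt{\log N/n}+\xi$.

Let $H_f=\Gamma_f-8\Lambda D_f$. Substitute (4) into (7) and (8), and fix $j_0$ large enough that the terms $C\delta_{j_0}\Gamma_f$ are absorbed. For every $f\in\mathcal F$ we obtain
$$\mathbb E[vA_f]\le\frac{H_f}{16\Lambda}+C_0\epsilon,\qquad\mathbb E[v(1+\psi_f)A_f]\ge\frac{H_f}4-C_0\epsilon .$$

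The objective in the switching stage has expectation
$$\Gamma_f+W_f+8\Lambda\,\mathbb EA_f=H_f+W_f+16\Lambda M_{j_0}\epsilon_0 .$$
The last term does not depend on $f$. So $H_{\hat f}\ge H_f-2\epsilon$ for every $f$. By (3),
$$\Lambda\rho_0\big(L(\hat h)-L(f)\big)\le\frac{H_f-H_{\hat f}}{16\Lambda}+C_0\epsilon\le C_0\epsilon .$$
Since $j_0$ is now a constant, we conclude that
$$R_n(\mathcal F,\mathcal W_s)\le C\Big(\sqrt{\frac{\log N}{n\rho_0^2}}+\frac{\Sigma^2}{\rho_0}+\delta_J\Big). \tag{9}$$

**Step 6: the finest level.** Let $J\ge j_0$ be the smallest level with $\delta_J\le\varepsilon_n$. Since $\varepsilon_n\le3$, we have $\delta_J\asymp\varepsilon_n$. Also $J\le C\log n$. Put $\tau=p/s$, so that $M_j=\delta_j^{-\tau}$. Then
$$\frac{\Sigma^2}{\rho_0}\le\frac2{\rho_0\sqrt n}\Big(\sum_j\delta_j^{1-\tau/4}\Big)^2+\frac2{n\rho_0}\Big(\sum_j\delta_j^{1-\tau/2}\Big)^2 .$$

The first term is at most $C/(\rho_0\sqrt n)$ if $\tau<4$, and at most $CJ^2/(\rho_0\sqrt n)$ if $\tau=4$. If $\tau>4$, it is at most
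$$C\delta_J\big(n\rho_0^2\,\delta_J^{\tau-2}\big)^{-1/2}\le C\varepsilon_n .$$

The second term can only increase if we replace $\tau$ by $\tau'=\max\{\tau,3\}$. It is then at most
$$C\delta_J\big(n\rho_0\,\delta_J^{\tau'-1}\big)^{-1}\le C\varepsilon_n,$$
because $\varepsilon_n\ge c\,(n\rho_0)^{-1/(\tau'-1)}$ in all cases. Substituting these bounds into (9) completes the proof. ∎

### 5.5 Entropy does not determine the rate

A Hölder ball has metric entropy of order $\delta^{-p/s}$ in the sup norm [9]. The next result shows that this fact alone cannot give Theorem 2 when $s<p/2$.

**Proposition 3.** *For every $\tau>0$ there are a query space, a class of two rankers, and a noise family with $\rho_0=1/2$ and sup-norm entropy $O(\delta^{-\tau})$, such that $R_n\ge c\,n^{-1/\tau}$ for all large $n$.*

*Proof.* Let $\mathcal Q$ be the disjoint union of the spaces $\mathbb F_2^M$ for $M=1,2,4,\dots$, and take two rankers that differ everywhere. Put $\delta_M=M^{-1/\tau}/2$. For each $M$ and each affine map $\ell:\mathbb F_2^M\to\mathbb F_2$, let $\mathcal U$ contain the function equal to $3/2+\delta_M(-1)^\ell$ on $\mathbb F_2^M$ and to $3/2$ elsewhere.

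Only $\exp(O(\delta^{-\tau}))$ of these functions are farther than $\delta$ from the constant $3/2$. This gives the entropy bound for $\mathcal U$, and hence for $\mathcal W$.

Take $M\in[2n,4n)$, let $\nu$ be uniform on $\mathbb F_2^M$, and let $\sigma=(-1)^\ell$ for a uniformly random $\ell$. The sign of a fresh query is independent of the data unless that query lies in the affine span of the sampled ones. So $\pi\le2^{n-M}\le2^{-n}$. Lemma 1(a) with $a=1/2$ and $\delta=\delta_M$ gives the claim. ∎

## 6 Conclusion

We characterized the query-dependent noise under which the best DCG in a class of rankers can still be attained. The noise does not have to be identified. The learner does have to be allowed to leave the class. For smooth noise and finite classes we found the minimax rate. It matches the rate for constant noise whenever $s\ge p/3$.

Our results are statistical, and we have not studied running time or performance on real data. The learner of Section 5 is given the parameters of the noise family, and adapting to them remains open. So does the logarithmic gap at $s=p/4$ when $\rho_0$ tends to zero. Our arguments do not cover NDCG or MAP, since they rely on identity (1).
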